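# A Resolution Limit for Random-Weighting Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random weighting quantifies uncertainty in a clustering by repeatedly minimizing a reweighted K-means or DP-means objective. Its existing justification keeps the number of clusters bounded. We let this number grow and prove that the method cannot resolve cells of diameter much below $n^{-1/4}$. In dimension $d\le3$, for every smooth positive density on a convex body, once $K\gg n^{d/4}$ the random-weighting posterior puts vanishing mass on a ball of fixed radius around the population partition, or around any other nonrandom partition. Ordinary K-means fails in the same way, although its loss is asymptotically optimal. On the line the threshold is exact. For $K=o(n^{1/4})$ we prove a Bernstein–von Mises theorem and correct coverage of credible balls of partitions. For $K\asymp n^{1/4}$ the centroids converge to the ground state of a random elastic energy, and random weighting no longer estimates their sampling distribution. In the plane we prove that the exponent is sharp on the hexagonal torus.

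**Keywords:** Random weighting, Bayesian bootstrap, K-means, DP-means, Voronoi partition, Posterior consistency, Phase transition.

## 1 Introduction

**Motivation.** Ng and Newton (2022) attach a posterior distribution to a clustering by giving each observation an independent exponential weight, minimizing a weighted objective, and repeating. The target of inference is the partition that minimizes the same objective in the population, whether or not the population is a mixture. Their Theorem 5.2 shows that the posterior concentrates on this target when it is unique.

That theorem fixes $K$, or takes the DP-means penalty proportional to $n$, so the number of clusters stays bounded. Yet a main reason to start from a Dirichlet process is to let this number grow. With a fixed penalty, the DP-means objective of Kulis and Jordan (2012) selects on the order of $n^{d/(d+2)}$ clusters. How many clusters can the method locate, and when can its uncertainty be trusted?

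One might expect that it suffices for each cluster to hold many observations. The following heuristic suggests otherwise. Let $h$ be the cell diameter, and move all centroids a distance $h$ along a smooth vector field. This changes the partition substantially, but it strains each cell by only $O(h)$, and so raises the population loss by $O(h^4)$. The sampling noise in the difference of the two losses has order $h^2/\sqrt n$. Noise therefore wins when $h\ll n^{-1/4}$.

**Related work.** For fixed $K$, consistency and asymptotic normality go back to Hartigan (1978) and Pollard (1981, 1982). Ben-David et al. (2006) relate stability to uniqueness of the population minimizer, and Blanchard et al. (2025) study failures caused by heavy tails. Bounds that allow $K$ to grow concern the loss (Bartlett et al., 1998; Canas et al., 2012) or assume a margin condition (Levrard, 2018). The closest statistical work is Wong (1984), who found the lengths of univariate K-means cells as $K\to\infty$. The partition also depends on the positions of the cells, and we know of no earlier sharp result about these.

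The heuristic above is the one that Larkin (1970) and Imry and Ma (1975) gave for crystals and magnets with impurities. Rigorous versions for lattice models include Aizenman and Wehr (1990) and Dembin et al. (2024). From this literature we borrow the idea of comparing deformation costs with energy fluctuations, and from Pfister (1981) the use of two opposite deformations. Here there is no underlying lattice, and for $d\ge2$ the optimal configuration is generally unknown. Elastic approximations of the population loss appear in Caglioti et al. (2015). Our planar argument uses Fejes Tóth's cell decomposition as presented by Bourne et al. (2014), together with geometric rigidity, which Theil (2006) applied to crystallization.

**Our contribution.** We show that the governing quantity is $\beta_n=K^{2/d}/\sqrt n$. Theorem 3.1 proves that the partition error is at least of order $\min(1,\beta_n)$ for $d\le3$, with no uniqueness assumption. Theorem 3.2 gives the limit law on the line whenever $\beta_n$ has a finite limit. Together they show that random weighting on the line is consistent if and only if $K=o(n^{1/4})$, and that it is calibrated throughout that range. Theorem 3.3 shows that the planar exponent is sharp. Proposition 3.1 shows that, on the line, smoothing the reweighted data recovers the same target for all $K=o(n^{1/2})$. The longer proofs are in the supplementary material that follows Section 3.

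## 2 Preliminaries

### 2.1 Random weighting: objectives and partitions

Let $y=(y_1,\dots,y_n)$ be a random sample from a distribution $F$ with density $f$ on $\Omega$. Put $F_w=\sum_iw_i\delta_{y_i}$ and write $Fg=\int g\,dF$. The weights are either *equal*, $w_i=1/n$, or *random*, $w_i=W_i/\sum_jW_j$ with $W_i\overset{iid}{\sim}Exp(1)$ independent of $y$.

For a finite set $A\subset\Omega$, let $q_A(x)$ be the point of $A$ nearest to $x$, let $l_A(x)=\|x-q_A(x)\|^2$, and let $\mathcal P(A)$ be the Voronoi partition. The objective is

$$\mathscr L(A,F_w)=F_wl_A+\operatorname{pen}(|A|).\tag{2.1}$$

We treat two penalties, each with its own length scale $h$.

- **K-means:** $\operatorname{pen}(k)=0$ for $k\le K$ and $\infty$ otherwise, with $h=K^{-1/d}$.
- **DP-means:** $\operatorname{pen}(k)=\lambda_0k$, with $h=\lambda_0^{1/(d+2)}$.

Scaled DP-means with a fixed covariance reduces to DP-means by a linear change of variables.

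Let $A^w$ be any measurable global minimizer of (2.1), and put $\mathcal P^w=\mathcal P(A^w)$. We write $\hat A,\hat{\mathcal P}$ for equal weights, and $A^*,\mathcal P^*$ when $F$ replaces $F_w$. The posterior $\Pi_n(\cdot\mid y)$ is the conditional law of $\mathcal P^w$ under random weights.

Each point of $A^w$ is the weighted mean of its cell. No observation has two nearest centroids: either assignment would be optimal, which forces the observation to equal both. On a torus, $x-a$ denotes the shortest representative.

We compare partitions $\mathcal P=\{V_k\}$ and $\mathcal P'=\{V_k'\}$, padded with empty cells, by the mass misclassified under the best matching:

$$\mathcal D(\mathcal P,\mathcal P')=1-\max_\pi\sum_kF(V_k\cap V'_{\pi(k)}).$$

This is the metric of Leonardi and Tamanini (2002), taken with respect to $F$. We call random weighting *consistent* if $\mathcal D(\mathcal P^w,\mathcal P^*)\to0$ in probability.

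**Standing assumptions.** The set $\Omega$ is a convex body in $\mathbb R^d$ or a flat torus. The density $f$ is bounded away from $0$ and $\infty$ on $\Omega$, and is $C^2$ on some closed ball $O\subset\Omega$. As $n\to\infty$, we have $h\to0$ and $nh^d/\log n\to\infty$. We put

$$N=h^{-d},\qquad \gamma_n=\sqrt{\frac{N\log N}{n}},\qquad \beta_n=\frac1{h^2\sqrt n}.$$

Constants $c,C$ never depend on $n$.

### 2.2 Random weighting: maximal inequalities

Call a positive probability vector $w$ *admissible* if $\sum_iw_i^2\le3/n$ and $\max_iw_i\le2(\log n)/n$. Both kinds of weights are admissible with probability tending to one. In the proofs we condition on admissible weights.

Let $\mathcal G$ be a class of functions bounded by $b$, with uniform covering numbers $N_\infty(\epsilon,\mathcal G)$. Hoeffding's inequality and chaining give

$$\Big(E\sup_{g\in\mathcal G}|(F_w-F)g|^3\Big)^{1/3}\le\frac C{\sqrt n}\int_0^b\sqrt{1+\log N_\infty(\epsilon,\mathcal G)}\,d\epsilon.\tag{2.2}$$

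For a class $\mathcal S$ of sets of VC dimension $V\ge1$, symmetrization and chaining in the $L^2$ metric of the probability measure proportional to $\sum_iw_i^2\delta_{y_i}$ give

$$E\sup_{S\in\mathcal S}|F_w(S)-F(S)|\le C\sqrt{V/n}.\tag{2.3}$$

See van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6).

### 2.3 Regularity of minimizers

Call $A$ *regular* if $|A|\le C_0N$ and $l_A\le C_0^2h^2$ on $\Omega$.

**Lemma 2.1 (Regularity).** *There is $C_0\ge1$, depending only on $F$, such that $A^*$ is regular and, for admissible weights, $A^w$ is regular with probability $1-o(n^{-3})$.*

*Proof of Lemma 2.1.* Take an $h$-net of $\Omega$ with $O(N)$ points. Each ball $B$ of radius $h$ around a net point has $F(B)\ge ch^d$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$P\{F_w(B)\le F(B)/2\}\le e^{-nF(B)/24}.$$
So all these balls have $F_w$-mass at least $ch^d/2$ with the stated probability. On this event, adding a net point at distance $Rh\ge4h$ from all centroids lowers the loss by at least $c'R^2h^{d+2}$.

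For DP-means this gain is at most $\lambda_0=h^{d+2}$, which bounds $R$. Comparison with the net gives $|A^w|=O(N)$.

For K-means, at least $K/2$ cells have weight at most $2/K$, and two of their centroids $a,a'$ are within distance $Ch$. Since $a$ is the mean of its cell, deleting it and assigning its cell to $a'$ costs at most $2\|a-a'\|^2/K=O(h^{d+2})$. The freed centroid can be moved to the net point, so again $R$ is bounded. The same arguments apply to $F$. □

For regular $A$, the functions $l_A/h^2$ have uniform entropy at most $CN\log\{C/(\epsilon h)\}$. Hence, for each fixed bounded $g$,

$$E\sup_{A\text{ regular}}|(F_w-F)(g\,l_A)|\le C\|g\|_\infty\gamma_nh^2.\tag{2.4}$$

Since $\gamma_n\to0$, the population objective at $A^w$ is optimal up to a factor $1+o_P(1)$ in every regime considered below.

## 3 Large Sample Asymptotics

### 3.1 Resolution limit: dimensions one to three

**Theorem 3.1 (Resolution limit).** *Let $d\le3$, and consider K-means or DP-means with equal or random weights. There is $c_*>0$, depending only on $F$, such that for every sequence $\delta_n\le c_*$ with $\delta_n/\beta_n\to0$,*

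$$\sup_{\mathcal P}P\{\mathcal D(\mathcal P^w,\mathcal P)\le\delta_n\}\to0,$$

*where the supremum is over all nonrandom finite partitions. In particular, if $h=o(n^{-1/4})$, then*

$$\Pi_n\big(\mathcal P:\mathcal D(\mathcal P,\mathcal P^*)\le c_*\,\big|\,y\big)\to0\quad\text{in probability}.$$

The proof, in Supplement A, also applies along subsequences. Consistency therefore requires $\beta_n\to0$, which for K-means means $K=o(n^{d/4})$.

DP-means with a fixed penalty $\lambda$ on the total sum of squares has $\lambda_0=\lambda/n$. Then $\beta_n\asymp n^{1/6}$ for $d=1$ and $\beta_n=\lambda^{-1/2}$ for $d=2$, so it is inconsistent in both dimensions for every $\lambda$.

When $\beta_n\to\infty$, the theorem also shows that two independent samples give partitions more than $c_*$ apart, with probability tending to one.

**Comments on Assumptions of Theorem 3.1.** The result concerns exact global minimizers, so the failure is not due to local optima. It does not come from ties either, since on the line the population minimizer is unique for smooth $f$ and large $K$. For $d\ge4$ the standing assumptions force $\beta_n\to0$. We do not treat the rich-gets-richer penalty or an estimated covariance.

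### 3.2 Resolution limit: the limit law on the line

In this subsection $f$ is positive and infinitely differentiable on $\Omega=[0,1]$. Put $Z=\int_0^1f^{1/3}$ and let $\Lambda(x)=Z^{-1}\int_0^xf^{1/3}$ be the classical companding map. With $X=\Lambda^{-1}$, define

$$p(t)=f(X(t))X'(t),\qquad\sigma(t)=2Z^{-1/2}f(X(t))^{-1/3}.$$

For K-means, order the centroids. Let $U_n^w$ be the piecewise linear function that vanishes at $0$ and $1$ and satisfies

$$U_n^w\Big(\frac{j-1/2}K\Big)=\frac{\sqrt n}K\{\Lambda(a_j^w)-\Lambda(a_j^*)\},\qquad j=1,\dots,K.\tag{3.1}$$

Thus $\beta_nU_n^w$ is the displacement measured in cell widths. We write $\hat U_n$ for equal weights.

Let $\psi(z)=(z-\lfloor z\rfloor-\frac12)^2$. Put $\Psi_\beta(z,u)=\{\psi(z-\beta u)-\psi(z)\}/\beta$ for $\beta>0$, and $\Psi_0(z,u)=-u\psi'(z)$. For a Gaussian white noise $B$ on $[0,1]^2$ and $U\in H_0^1[0,1]$, define

$$\mathcal H_\beta(U;B)=\frac12\int_0^1U'(t)^2dt+\iint\sigma(t)\Psi_\beta(z,U(t))\,B(dt,dz).\tag{3.2}$$

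For $\beta>0$ this is the energy of an elastic string in a periodic random potential. Similar functionals govern the randomly forced Burgers equation (E et al., 2000).

**Theorem 3.2 (Limit law and validity of random weighting).** *Let $K\to\infty$ and $K^2/\sqrt n\to\beta\in[0,\infty)$. Then $A^*$ is unique for large $K$, and (3.2) has an almost surely unique minimizer $U_\beta(B)$. Furthermore:*

*(a) For independent random weights $w,w'$ and independent standard white noises $B,B',B''$,*
$$(\hat U_n,U_n^w,U_n^{w'})\Rightarrow\big(U_\beta(B),U_\beta(B+B'),U_\beta(B+B'')\big)\quad\text{in }C[0,1]^3.$$

*(b) Let $\beta=0$. Then $U_0=U_0(B)$ is centered Gaussian with covariance*
$$\frac13\int_0^1(s\wedge r-sr)(t\wedge r-tr)\,\sigma(r)^2dr,$$
*and the conditional law of $U_n^w-\hat U_n$ given $y$ converges in probability to the law of $U_0$. Both $\mathcal D(\hat{\mathcal P},\mathcal P^*)/\beta_n$ and, conditionally on $y$, $\mathcal D(\mathcal P^w,\hat{\mathcal P})/\beta_n$ converge in law to $\int_0^1|U_0|p$. For $0<\alpha<1$, the smallest ball around $\hat{\mathcal P}$ with posterior mass at least $1-\alpha$ contains $\mathcal P^*$ with probability tending to $1-\alpha$.*

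*(c) Let $\beta>0$. Then the conditional law of $U_n^w-\hat U_n$ does not converge in probability to any nonrandom law. In particular, it does not consistently estimate the sampling distribution of $\hat U_n$.*

Theorem 5.3 of Ng and Newton (2022) holds the partition fixed. That calculation gives centroid fluctuations of order $(nK)^{-1/2}$. By (3.1), the actual fluctuations are larger by a factor of order $K^{3/2}$.

**Corollary 3.1 (DP-means on the line).** *Let $\lambda_0=Z^3/(6K^3)$ for integers $K\to\infty$ with $K=o(n^{1/4})$. Then population DP-means eventually has exactly $K$ centroids, and so does $A^w$ with probability tending to one. Hence Theorem 3.2(b) holds for DP-means.*

Along these penalties, consistency holds exactly when $\lambda=n\lambda_0\gg n^{1/4}$. Theorem 3.2 and Corollary 3.1 are proved in Supplement B. The next result shows that the data determine $\mathcal P^*$ well beyond the threshold.

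**Proposition 3.1 (Smoothing passes the limit).** *Let $\tilde f$ be the histogram of $F_w$ with $\lceil n^{1/3}\rceil$ equal bins, and define $\tilde\Lambda$ from $\tilde f$ as $\Lambda$ is defined from $f$. Let $\tilde{\mathcal P}$ have cells $\{j-1\le K\tilde\Lambda<j\}$. Then $\mathcal D(\tilde{\mathcal P},\mathcal P^*)=O_P(K/\sqrt n+K^{-1/2})$.*

*Proof of Proposition 3.1.* We have $|\tilde f^{1/3}-f^{1/3}-\frac13f^{-2/3}(\tilde f-f)|\le C(\tilde f-f)^2$ and $\|\tilde f-f\|_2^2=O_P(n^{-2/3})$. By (2.3), the distribution functions of $\tilde f$ and $f$ differ uniformly by $O_P(n^{-1/2})$. Integrating the linear term by parts gives $\|\tilde\Lambda-\Lambda\|_\infty=O_P(n^{-1/2})$. By (B.2) below, $\Lambda$ maps the boundaries of $\mathcal P^*$ to $j/K+O(K^{-3/2})$. Summing over the $K-1$ boundaries proves the claim. □

### 3.3 Resolution limit: sharpness in the plane

Let $\mathbb L$ be the triangular lattice whose Voronoi hexagons have unit area, let $F$ be uniform on $\mathbb R^2/\mathbb L$, and let $K$ be a power of $4$. A *honeycomb* is the Voronoi partition of a translate of $K^{-1/2}\mathbb L$. Honeycombs minimize the population K-means loss. Let $D_n$ be the $\mathcal D$-distance from $\mathcal P^w$ to the set of honeycombs.

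**Theorem 3.3 (Planar threshold).** *For equal or random weights:*

*(a) if $K=o\{\sqrt n/(\log n)^{3/2}\}$, then $D_n\to0$ in probability;*

*(b) if $K/\sqrt n\to\infty$, then $P(D_n<c_*/2)\to0$.*

The proof is in Supplement C. We do not close the logarithmic gap. Nor do we prove a positive result for general planar densities or for $d=3$, where the global population minimizers are not known (see Aydin and Iacobelli, 2026, for local results).

## Supplementary Material

### A Proof of Theorem 3.1

Suppose one partition had appreciable probability. We show that several of its smooth deformations would then be nearly optimal for the same sample, so two of them would nearly tie. A small perturbation of the data shows that such ties are improbable.

#### A.1 From partitions to centroids

**Lemma A.1.** *Let $A_0$ be nonrandom and regular, and let $q_0(x)$ be the $F$-mean of the cell of $\mathcal P(A_0)$ containing $x$. On the event that $A^w$ is regular,*

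$$F_w\|q_{A^w}-q_0\|\le C_1h\,\mathcal D(\mathcal P^w,\mathcal P(A_0))+O_P(\gamma_nh),$$

*where $C_1=6C_0$ and the remainder is uniform in $A_0$ and in admissible $w$.*

*Proof of Lemma A.1.* Let $V_k^0$ be the cells of $A_0$, with means $a_k^0$. Label the cells $V_k$ and centroids $a_k$ of $A^w$ by an optimal matching. Put $S=\bigcup_k(V_k\cap V_k^0)$, so that $F(S^c)$ is the distance between the partitions.

Off $S$ we have $\|q_{A^w}-q_0\|\le3C_0h$. Since $a_k$ is the weighted mean of $V_k$,
$$F_w(V_k\cap V_k^0)(a_k-a_k^0)=F_w[(x-a_k^0)1_{V_k^0}]-F_w[(x-a_k^0)1_{V_k^0\setminus V_k}]+F_w[(x-a_k)1_{V_k\setminus V_k^0}].$$
Therefore
$$F_w\|q_{A^w}-q_0\|\le6C_0h\,F_w(S^c)+\sum_k\big\|F_w[(x-a_k^0)1_{V_k^0}]\big\|.$$
The vectors in the last sum are centered, so its expectation is at most $Ch\sum_k\sqrt{F(V_k^0)/n}\le Ch\sqrt{N/n}$.

It remains to replace $F_w(S^c)$ by $F(S^c)$. There are at most $2^{2C_0N}$ possible label sets. Given the label set, the trace of $S$ on $m$ points is determined by the signs of $O(mN^2)$ quadratic polynomials in the $O(N)$ centroid coordinates. By Warren (1968), $M$ quadratics in $r\le M$ variables have at most $(CM/r)^r$ sign patterns. So there are at most $(CmN)^{CN}$ traces, and the sets $S$ have VC dimension $O(N\log N)$. Now apply (2.3). □

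#### A.2 Deformations are cheap

For $z\in\Omega^n$ put
$$L_y(z)=\sum_iw_i\|y_i-z_i\|^2+\operatorname{pen}(|\{z_1,\dots,z_n\}|).$$
Then $M(y)=\min_zL_y(z)$ is the minimum of (2.1).

**Lemma A.2.** *Let $v$ be a $C^2$ vector field with compact support in the interior of $O$, and let $T_s$ be its flow. If $d\ge2$, assume $\operatorname{div}(fv)=0$. For $|s|\le h$ there is a coupling of two samples $y,y'$ from $F$ with the following properties. Let $A'$ be the minimizer for $y'$, and put $x_i=T_{-s}y_i$ and $z_i=T_sq_{A'}(x_i)$. Then $P(x_i\ne y_i')\le C_v|s|$ and*

$$E[L_y(z)-M(y)]\le\epsilon_n(s):=C_vh^2\big(s^2+|s|\gamma_n1_{\{d=1\}}\big)+o(n^{-3}).$$

*Proof of Lemma A.2.* Put $J=(f\circ T_s)\det(DT_s)/f$, so that $FJ=1$. If $d\ge2$ then $J=1$. If $d=1$ then $J=1+sJ_1+O(s^2)$ with $J_1=(fv)'/f$. Set $J_1=0$ when $d\ge2$.

Draw $y'$. Independently for each $i$, take $x_i=y_i'$ with probability $\min\{1,J(y_i')\}$. Otherwise draw $x_i$ from the probability measure $\nu\propto(J-1)_+F$. The $x_i$ are then i.i.d. with density $Jf$, so the $y_i=T_sx_i$ are i.i.d. from $F$.

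Let $e_s(x)=\|T_sx-T_sq_{A'}(x)\|^2$, and let $F_w'$ be the weighted measure of $y'$. Then
$$E[L_y(z)\mid y']\le\operatorname{pen}(|A'|)+F_w'e_s-F_w'[(1-J)_+e_s]+F_w'[(1-J)_+]\,\nu e_s.\tag{A.1}$$
When $A'$ is regular, $e_s=l_{A'}+s\dot e+O(s^2h^2)$, where
$$\dot e(x)=2\{x-q_{A'}(x)\}\cdot\{v(x)-v(q_{A'}(x))\}=O(h^2).$$

The last two terms of (A.1) vanish if $d\ge2$. If $d=1$, replacing $e_s$ by $l_{A'}$ in them costs $O(s^2h^2)$. By (2.4) and a variance bound, replacing $F_w'$ by $F$ then costs $O(|s|\gamma_nh^2)$ in expectation. What remains is $F[(J-1)l_{A'}]=sF(J_1l_{A'})+O(s^2h^2)$.

The event that $A'$ is not regular contributes $o(n^{-3})$, because $L_y(z)-M(y')\le\operatorname{diam}(\Omega)^2$. Since $EM(y)=EM(y')$, we obtain
$$0\le E[L_y(z)-M(y)]\le s\zeta+\epsilon_n(s)/2,\qquad \zeta=E\big[\{F_w'\dot e+F(J_1l_{A'})\}1_{\{A'\text{ regular}\}}\big].$$
The number $\zeta$ does not depend on $s$. The same inequality at $-s$ gives $s\zeta\le\epsilon_n(s)/2$. □

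#### A.3 Completion of the proof

The constant $c_*$ is chosen in Step 1. Since $d\le3$, we have $\gamma_n/\beta_n=h^{2-d/2}\sqrt{\log N}\to0$. Enlarging $\delta=\delta_n$, we may therefore assume $\gamma_n=o(\delta)$.

Suppose the theorem fails. Then, for some $p_0>0$ and along a subsequence, there are admissible weights and partitions $\mathcal P$ with $P\{\mathcal D(\mathcal P^w,\mathcal P)\le\delta\}\ge2p_0$. Choose one regular realization $A_0$ of $A^w$ in this event. By the triangle inequality and Lemma A.1, the set of samples
$$\mathcal E=\{A^w\text{ is regular and }F_w\|q_{A^w}-q_0\|\le3C_1\delta h\}$$
eventually has probability at least $p_0$.

**Step 1: vector fields and cubes.** Let $\chi_0\ne0$ be smooth with compact support in the interior of $O$. For $d=1$ put $v_j=\chi_0\cos(jx)$. For $d\ge2$ put $\phi_j=j^{-1}\chi_0\sin(jx_1)$, and let $v_j$ have first two coordinates $(-\partial_2\phi_j,\partial_1\phi_j)/f$ and any other coordinate zero.

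These fields satisfy the hypotheses of Lemma A.2 and are uniformly bounded. They converge weakly to zero in $L^2(F)$, with norms bounded below. After rescaling and passing to a subsequence, we have
$$\|v_j\|_\infty\le1,\qquad F\|v_j-v_k\|^2\ge c_1>0\quad(j\ne k).$$

Cover $O$ by a grid of cubes of side $\rho h$, where $\rho\le1$. Call a cube *good* if the concentric cube of side $3\rho h$ lies in $O$ and in a single cell of $A_0$. Let $G$ be the union of the good cubes.

There are $O(N)$ cells, each convex with diameter $O(h)$. Hence $F(\operatorname{supp}\chi_0\setminus G)\le C\rho$ for large $n$. Fix $\rho$ so that this is at most $c_1/8$. Then $F[1_G\|v_j-v_k\|^2]\ge c_1/2$.

On each good cube, let $\bar v_j$ be the value of $v_j$ at its center. Fix a nonzero smooth function $0\le\chi\le1$ supported inside the unit cube. Let $\bar\chi$ be a rescaled copy of $\chi$ on each good cube, and zero off $G$. With $c_2=c_1\int\chi/4$, Chebyshev's inequality shows that, for each fixed $j\ne k$,
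$$F_w[\bar\chi\,\|\bar v_j-\bar v_k\|^2]\ge c_2\quad\text{with probability tending to one}.\tag{A.2}$$

Set
$$C_2=32C_1/c_2,\qquad c_*=\rho/C_2,\qquad s=C_2\delta h\le\rho h.$$
The constants depend only on $F$.

**Step 2: a near tie.** Let $\mathcal N_j(y)$ be the set of $z\in\Omega^n$ such that
$$\sum_{i:y_i\in G}w_i\|z_i-q_0(y_i)-s\bar v_j(y_i)\|\le4C_1\delta h,\qquad\max_i\|z_i-q_0(y_i)\|\le(3C_0+2)h.\tag{A.3}$$
Let $M_j(y)\ge M(y)$ be the minimum of $L_y$ on this set. It is finite for large $n$, since $z_i=q_0(y_i)+sv_j(q_0(y_i))$ qualifies.

For each fixed field, $\epsilon_n(s)=o(sh/\sqrt n)$. Indeed, $sh\sqrt n=C_2\delta/\beta_n\to0$; for $d=1$ we have $h\gamma_n\sqrt n=\sqrt{h\log(1/h)}\to0$; and $sh/\sqrt n\ge cn^{-3}$. Fix an integer $m\ge2/p_0$. Choose $\eta=o(sh/\sqrt n)$ such that $\epsilon_n(s)=o(\eta)$ for each of $v_1,\dots,v_m$.

Using Lemma A.2, couple one sample $y$ with samples $y^{(1)},\dots,y^{(m)}$, one for each field, conditionally independent given $y$. Let $A^{(j)},x^{(j)},z^{(j)}$ be the objects in that lemma. By Markov's inequality, $L_y(z^{(j)})\le M(y)+\eta$ with probability tending to one.

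Suppose $y^{(j)}\in\mathcal E$. If $y_i\in G$, then $q_0(x_i^{(j)})=q_0(y_i)$, because $s\le\rho h$. Thus
$$z_i^{(j)}-q_0(y_i)-s\bar v_j(y_i)=q_{A^{(j)}}(x_i^{(j)})-q_0(x_i^{(j)})+O(sh).$$
The indices with $x_i^{(j)}\ne y_i^{(j)}$ have total weight $O_P(s)$. So the sum in (A.3) is at most $3C_1\delta h+O_P(sh)$, and $sh=o(\delta h)$. The second condition in (A.3) follows from regularity. Hence, outside an event of vanishing probability,
$$y^{(j)}\in\mathcal E\quad\Longrightarrow\quad M(y)\le M_j(y)\le M(y)+\eta.$$

Let $I$ count the indices $j$ with $y^{(j)}\in\mathcal E$. Then $EI\ge mp_0\ge2$, so $E[I(I-1)]\ge m^2p_0^2/2$. Some two of the events therefore occur together with probability at least $p_0^2/2$. Along a further subsequence the pair $j\ne k$ is fixed, and $Y=M_j-M_k$ satisfies
$$P\{|Y(y)|\le\eta\}\ge p_0^2/3.\tag{A.4}$$

**Step 3: near ties are improbable.** Put $\xi=\bar\chi(\bar v_j-\bar v_k)$ and
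$$S_tx=x+thn^{-1/2}\xi(x),\qquad0\le t\le1.$$
Since $DS_t=\mathrm{Id}+O(n^{-1/2})$, for large $n$ the map $S_t$ is a diffeomorphism of each good cube onto itself. It is the identity elsewhere. Applied to each observation, it leaves the sets $\mathcal N_j(y)$ and $\mathcal N_k(y)$ unchanged.

Let $z\in\mathcal N_j(y)$ and $z'\in\mathcal N_k(y)$. The quadratic terms in $t$ cancel in $L_{S_ty}(z)-L_{S_ty}(z')$, so this difference is affine in $t$. (On a torus, the second condition in (A.3) keeps each summand in one chart.) On the event (A.2), its slope is
$$-\frac{2h}{\sqrt n}\sum_iw_i\,\xi(y_i)\cdot(z_i-z_i')\le-\frac{2h}{\sqrt n}(c_2s-16C_1\delta h)=-\frac{c_2sh}{\sqrt n}.$$

For $t'<t$, choose $z$ optimal at $t'$ and $z'$ optimal at $t$. This gives
$$Y(S_ty)-Y(S_{t'}y)\le-c_2(t-t')sh/\sqrt n.$$
The set of $t$ with $|Y(S_ty)|\le\eta$ thus has length at most $2\eta\sqrt n/(c_2sh)=o(1)$. Consequently
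$$\int_0^1P\{|Y(S_ty)|\le\eta\}\,dt\to0.\tag{A.5}$$

Finally, the density $f_t$ of $S_ty_i$ satisfies $f/f_t=1+O(n^{-1/2})$ uniformly. Hence $(\int f^2/f_t)^n=\{1+O(1/n)\}^n\le C$. By the Cauchy–Schwarz inequality, for every $t$,
$$P\{|Y(y)|\le\eta\}^2\le C\,P\{|Y(S_ty)|\le\eta\}.$$
So (A.4) contradicts (A.5). The statement about $\Pi_n$ follows by taking $\delta_n=c_*$ and using Markov's inequality. □

### B Proofs of Theorem 3.2 and Corollary 3.1

#### B.1 The population loss

Write ordered centroids as $a_j=X(t_j)$. Define gaps $\Delta_0=2t_1$, $\Delta_K=2(1-t_K)$, and $\Delta_j=t_{j+1}-t_j$ otherwise. Let $\sum'$ denote a sum over $0\le j\le K$ with its first and last terms halved, so $\sum'\Delta_j=1$.

Let $\mathcal T$ be the convex set where $0\le\Delta_j\le C/K$ for all $j$. Here $C\ge2$ is large enough that $\mathcal T$ contains all regular $K$-point sets. Put $c_f=Z^3/12$ and $R(t)=Fl_A$.

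The loss between consecutive centroids $a=X(t)$ and $a'=X(t')$ is $\int_a^{a'}\min(x-a,a'-x)^2f(x)\,dx$. Divided by $(t'-t)^3$, it extends to a smooth symmetric function of $(t,t')$. On the diagonal this function equals the constant $f(X)X'^3/12=c_f$, so by symmetry its gradient vanishes there. Similarly, each end interval contributes $\Delta^3$ times a smooth function equal to $c_f/2$ at $\Delta=0$. Thus
$$R(t)=c_f{\sum}'\Delta_j^3+\varrho(t),\qquad\varrho(t)=\sum_{j=1}^{K-1}\Delta_j^5r(t_j,t_{j+1})+\Delta_0^4r_0(\Delta_0)+\Delta_K^4r_1(\Delta_K),\tag{B.1}$$
where $r,r_0,r_1$ are smooth and do not depend on $K$.

Let a displacement $\tau$ change the gaps by $m=(m_0,\dots,m_K)$. Then $\sum'm_j=0$ and $\max_j|\tau_j|\le\sum_j|m_j|\le C\sqrt K\|m\|$. Differentiating (B.1) gives, on $\mathcal T$,
$$|D\varrho\cdot\tau|\le CK^{-3}\|m\|,\qquad|D^2\varrho(\tau,\tau)|\le CK^{-2}\|m\|^2.$$

Let $t^*$ be a population minimizer. It lies in $\mathcal T$ by Lemma 2.1. Compare it with the grid $t_j^\circ=(j-\frac12)/K$, taking $\tau=t^*-t^\circ$:
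$$0\ge R(t^*)-R(t^\circ)\ge c_f{\sum}'m_j^2(2/K+\Delta_j^*)-CK^{-3}\|m\|.$$
Hence $\|m\|=O(K^{-2})$, and so
$$\Delta_j^*=K^{-1}+O(K^{-2}),\qquad t_j^*=t_j^\circ+O(K^{-3/2}),\qquad R(t^*)=R(t^\circ)+O(K^{-5}).\tag{B.2}$$

In particular $DR(t^*)=0$. For $t\in\mathcal T$, with $m$ now measured from $t^*$,
$$R(t)-R(t^*)=c_f{\sum}'m_j^2\{3/K+m_j+O(K^{-2})\}.\tag{B.3}$$
Since $m_j\ge-\Delta_j^*$, the term in braces is at least $3/(2K)$ for large $K$. This proves uniqueness of $A^*$.

#### B.2 The empirical loss

Identify $\mathcal T$ with a set $\mathcal U_n\subset H_0^1$ through (3.1). On the $j$th linear piece of $U$ we have $m_j=\beta_nU'/K^2$. With probability tending to one, $U_n^w$ minimizes over $\mathcal U_n$ the function
$$H_n(U)=\frac n{6c_f}F_w(l_A-l_{A^*})=I_n(U)+\sqrt n(F_w-F)g_{n,U},\qquad g_{n,U}=\frac{\sqrt n}{6c_f}(l_A-l_{A^*}).$$
By (B.3),
$$I_n(U)=\frac12\int_0^1U'^2\Big\{1+\frac{\beta_nU'}{3K}+O(K^{-1})\Big\}\ge\frac14\|U'\|_2^2.\tag{B.4}$$

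If $V\in H_0^1$ is smooth, its interpolants $V_n$ eventually lie in $\mathcal U_n$, and $I_n(V_n)\to\frac12\|V'\|_2^2$. Conversely, let $U_n\in\mathcal U_n$ converge uniformly to $U$ with $\|U_n'\|_2$ bounded. Then $U_n'1_{\{|U_n'|\le\sqrt K\}}\to U'$ weakly in $L^2$, and (B.4) gives
$$\liminf I_n(U_n)\ge\tfrac12\|U'\|_2^2.\tag{B.5}$$

On $\mathcal T$ we have $l_A=O(K^{-2})$, which implies $\|g_{n,U}-g_{n,V}\|_\infty\le C\|U-V\|_\infty$. Extend $g_{n,U}$ to all $U\in H_0^1$, preserving this bound, by the formula $\inf_{V\in\mathcal U_n}\{g_{n,V}+C\|U-V\|_\infty\}$.

The ball $\mathbb B_r=\{\|U'\|_2\le r\}$ is compact in the uniform norm and has entropy at most $Cr/\epsilon$ (Birman and Solomjak, 1967). By (2.2), the process $\sqrt n(F_w-F)g_{n,U}$ is tight in $C(\mathbb B_r)$, and its absolute supremum $\Xi(r)$ satisfies $E\,\Xi(r)^3\le Cr^3$.

Since $H_n(0)=0$, a minimizer with $2^k<\|U'\|_2\le2^{k+1}$ requires $\Xi(2^{k+1})\ge4^{k-1}$. This has probability $O(8^{-k})$. Summing over $k$ gives
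$$\|(U_n^w)'\|_2=O_P(1),\qquad E\,\big|\min_{\mathcal U_n}H_n\big|\le E\,\Xi(1)+\sum_{k\ge0}\frac{E\,\Xi(2^{k+1})^3}{16^{k-1}}\le C.\tag{B.6}$$

Next we identify the limit of the process. For $U\in H_0^1$, choose $U_n\in\mathcal U_n$ converging uniformly to $U$. We claim that
$$g_{n,U_n}(X(t))-\frac{X'(t)^2}{6c_f}\Psi_\beta(Kt,U(t))\to0\quad\text{in }L^2(dt).\tag{B.7}$$
Both terms are bounded, so convergence in measure suffices. By (B.2), the centroids next to $t$ satisfy $Kt_j=j-\frac12+\beta U(t)+o(1)$. Hence $K^2l_A(X(t))=X'(t)^2\psi(Kt-\beta U(t))+o(1)$, and likewise for $A^*$ with $U=0$. This proves (B.7) when $\beta>0$.

When $\beta=0$, take $Kt$ at distance at least $\epsilon$ from the integers. The nearest centroids to $x=X(t)$ in $A$ and in $A^*$ then have the same index $j$, and
$$\sqrt n(l_A-l_{A^*})(x)=-\frac{\sqrt n}K(a_j-a_j^*)\cdot K(2x-a_j-a_j^*)=-X'(t)^2U(t)\psi'(Kt)+o(1).$$
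This proves (B.7) in the remaining case.

Now $\int_0^1\Psi_\beta(z,u)\,dz=0$ and $pX'^4/(6c_f)^2=\sigma^2$. Averaging over the fast variable $Kt$ in (B.7) gives
$$\operatorname{Cov}_F(g_{n,U},g_{n,V})\to\iint\sigma(t)^2\Psi_\beta(z,U(t))\Psi_\beta(z,V(t))\,dz\,dt.$$
The weights satisfy $n\sum_iw_i^2\to2$, $n\sum_iw_iw_i'\to1$ and $\sqrt n\max_iw_i\to0$ in probability. Apply Lindeberg's theorem conditionally on the weights. On every $\mathbb B_r$, the processes for equal weights, $w$ and $w'$ converge jointly to the stochastic integrals in (3.2) against $B$, $B+B'$ and $B+B''$.

#### B.3 Proof of Theorem 3.2

**The limiting minimizer.** The entropy bound gives a version of the stochastic integral that is continuous on each $\mathbb B_r$, with expected absolute supremum $O(r)$. By the Borel–Cantelli lemma along $r=2^k$, this supremum is almost surely $o(r^2)$. So $\mathcal H_\beta$ has compact sublevel sets in the uniform norm and attains its minimum.

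Fix an element $e$ of an orthonormal basis of $L^2([0,1]^2)$, and condition on the part of $B$ orthogonal to $e$. The minimum is then a finite concave function of the Gaussian coordinate $B(e)$, so it is almost surely differentiable at that coordinate. At a point of differentiability, all minimizers share the value of $\iint e\,\sigma\Psi_\beta(z,U(t))$.

Ranging over the basis, we find that all minimizers share the function $\Psi_\beta(z,U(t))$. This determines $U$ if $\beta=0$, and determines $\beta U$ modulo $1$ if $\beta>0$. Continuity and $U(0)=0$ give uniqueness.

**Part (a).** By (B.6), along any subsequence we may extract a further one on which the minimizers, their Sobolev norms and the processes converge jointly. By Skorokhod's theorem, take this convergence to be almost sure. If $U$ is the limit of one of the minimizers $U_n$, then (B.5) gives, for each smooth $V$,
$$\mathcal H_\beta(U)\le\liminf H_n(U_n)\le\lim H_n(V_n)=\mathcal H_\beta(V).$$
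By density, $U$ is the unique minimizer for the corresponding noise.

**Part (b).** Since $\int_0^1\psi'^2=1/3$, the minimizer solves $-U''=3^{-1/2}\sigma\tilde B$ with zero boundary values, where $\tilde B$ is standard white noise on $[0,1]$. The Green function $t\wedge r-tr$ gives the covariance.

The map $B\mapsto U_0(B)$ is linear. By (a), the functions $\hat U_n$, $U_n^w-\hat U_n$ and $U_n^{w'}-\hat U_n$ therefore converge to three independent copies of $U_0$. For bounded continuous $\phi$, it follows that $E[\phi(U_n^w-\hat U_n)\mid y]$ has mean tending to $E\phi(U_0)$ and variance tending to zero. This is the conditional convergence.

Now take two configurations whose displacement functions converge uniformly to $U$ and $V$. Their boundaries are midpoints of consecutive centroids, and differ by $o(1/K)$. So the ordered matching is optimal. The mass between their $j$th boundaries is $\beta_nK^{-1}\{p(j/K)|U-V|(j/K)+o(1)\}$, uniformly in $j$. Hence their distance, divided by $\beta_n$, tends to $\int|U-V|p$.

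This gives both limits for $\mathcal D$. The limit is a norm of a nonzero Gaussian element of a separable Banach space, so its distribution is continuous, and the coverage statement follows.

**Part (c).** Suppose the conditional law converges to a nonrandom law $\nu$. Then $U_n^w-\hat U_n$ and $U_n^{w'}-\hat U_n$ are asymptotically independent. Their limits in (a) are also conditionally i.i.d. given $B$. It follows that the conditional law of $U_\beta(B+B')-U_\beta(B)$ given $B$ is almost surely $\nu$.

Put $e(t,z)=-\cos(2\pi z)/\sigma(t)$. By the Cameron–Martin theorem, almost sure statements about $B$ also hold for $B+ke$, for every integer $k$. Since $\int_0^1\cos(2\pi z)\psi(z-u)\,dz=\cos(2\pi u)/(2\pi^2)$,
$$\mathcal H_\beta(U;B+ke)=\mathcal H_\beta(U;B)+\frac k{2\pi^2\beta}\int_0^1\{1-\cos(2\pi\beta U)\}.\tag{B.8}$$
As $k\to\infty$, the minimizer stays in the compact set $\{\mathcal H_\beta(\cdot;B)\le0\}$, and the last integral tends to zero. Any limit point has $\beta U$ integer valued, so $U=0$. Thus $U_\beta(B+ke)\to0$, and likewise $U_\beta(B+B'+ke)\to0$.

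The difference of these two functions has law $\nu$ for every $k$. Hence $\nu=\delta_0$, that is, $U_\beta(B+B')=U_\beta(B)$ almost surely. Shifting only $B'$ by $ke$ now gives $U_\beta(B)=0$ almost surely, and so $U_\beta(B+ke)=0$ for all integers $k$. But (B.8) vanishes at $U=0$ and has a negative minimum when $k$ is large and negative. This is a contradiction. □

#### B.4 Proof of Corollary 3.1

Let $A_k^*$ and $R_k$ be the population minimizer and minimum loss with $k$ centroids. By (B.1) and (B.2), $R_k=c_fk^{-2}+\{c'+o(1)\}k^{-4}$ for a constant $c'$. Lemma 2.1 restricts attention to $k\asymp K$ and to configurations in the corresponding set $\mathcal T$. Since $\lambda_0=2c_f/K^3$, in this range
$$R_k+\lambda_0k-R_K-\lambda_0K\ge c(k-K)^2K^{-4}.$$
This proves the population statement.

Put $Y_k=|\min_{\mathcal T}F_wl_A-R_k|$. By (B.6),
$$EY_k\le E|(F_w-F)l_{A_k^*}|+C/n\le C\beta_nK^{-4}.$$
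Selecting $k\ne K$ requires $Y_k+Y_K\ge c(k-K)^2K^{-4}$. By Markov's inequality, the total probability of this is at most $C\beta_n\sum_{k\ne K}(k-K)^{-2}\to0$. □

### C Proof of Theorem 3.3

Rescale the torus to $\mathbb T=\mathbb R^2/\sqrt K\,\mathbb L$, so that honeycombs come from translates of $\mathbb L$. Translating a honeycomb by $b$ moves it by at most $C\|b\|$ in $\mathcal D$. The honeycombs therefore have a $(c_*/2)$-net of size bounded in $K$. Part (b) follows from Theorem 3.1 and a union bound.

For part (a), let $A$ be regular with $K$ points, lifted periodically to the plane.

#### C.1 Local excess loss

We use Fejes Tóth's moment lemma (Bourne et al., 2014, Lemma 7). If $V$ is a $k$-gon of area $|V|$, then
$$\int_V\|x-a\|^2dx\ge\mu_k|V|^2,\qquad\mu_k=\frac1{2k}\Big(\cot\frac\pi k+\frac13\tan\frac\pi k\Big),$$
with equality only for a regular $k$-gon centered at $a$.

Let the cell $V_a$ of $a\in A$ have $k_a$ sides. Define
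$$e_a=\int_{V_a}\|x-a\|^2dx-\mu_6(2|V_a|-1)+0.005\,\mu_6(k_a-6),\qquad\mathsf E(A)=\int_{\mathbb T}l_A-\mu_6K.$$
Euler's formula on the torus gives $\sum_ak_a\le6K$. Hence $\sum_ae_a\le\mathsf E(A)$.

**Lemma C.1.** *We have $e_a\ge0$. There is $\epsilon_0>0$ such that, if $e_a\le\epsilon_0$, then $V_a$ is a hexagon whose vertices lie within $C\sqrt{e_a}$ of those of a regular unit-area hexagon centered at $a$.*

*Proof of Lemma C.1.* Minimizing over the area gives $e_a/\mu_6\ge1-\mu_6/\mu_k+0.005(k-6)$, where $k=k_a$. For $k=3,4,5,7$, the quantity $1-\mu_6/\mu_k$ exceeds $0.16$, $0.037$, $0.009$ and $-0.004$ respectively. For $k\ge8$ it exceeds $1-2\pi\mu_6>-0.008$. Thus $e_a\ge0.001\mu_6$ unless $k=6$.

For $k=6$ we have $e_a\ge\mu_6(|V_a|-1)^2$. By compactness and the equality case, a small value of $e_a$ forces $V_a$ to be close to a regular unit-area hexagon centered at $a$.

Cut such a cell into twelve right triangles, with angles $\theta_i$ at $a$ and areas $v_i$. The $i$th triangle has moment $v_i^2/g_i$, where $g_i=g(\theta_i)$ and $g(\theta)=(\cot\theta+\frac13\tan\theta)^{-1}$. With $\Gamma=\sum_ig_i$,
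$$\sum_i\frac{v_i^2}{g_i}=\frac{|V_a|^2}\Gamma+\sum_ig_i\Big(\frac{v_i}{g_i}-\frac{|V_a|}\Gamma\Big)^2.$$
Since $g''(\pi/6)<0$ and $\sum_i\theta_i=2\pi$, we have $\Gamma\le1/\mu_6-c\sum_i(\theta_i-\pi/6)^2$. So $|V_a|-1$, $\theta_i-\pi/6$ and $v_i-1/12$ are all $O(\sqrt{e_a})$. These quantities determine the hexagon smoothly, up to rotation about $a$. □

In particular $\mathsf E\ge0$, with equality for honeycombs.

**Lemma C.2.** *Let $Q$ be a rhombus of side at least $1$, similar to the fundamental domain. Let $E_Q$ be the sum of $e_a$ over the points within distance $10C_0$ of $Q$. There is a congruent copy $\mathbb L_Q$ of $\mathbb L$ such that*
$$\frac1{|Q|}\int_Q(l_A-l_{\mathbb L_Q})^2\le CE_Q.$$

*Proof of Lemma C.2.* The integrand is bounded, so we may assume $E_Q\le\epsilon_0$, decreasing $\epsilon_0$ if necessary. All cells near $Q$ are then nearly regular hexagons, and three meet at each vertex. The neighbors of $a$ are its reflections in the sides of $V_a$. So six Delaunay triangles meet at $a$, each congruent to a lattice triangle up to an error $O(\sqrt{e_a})$.

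Map one triangle affinely onto a triangle of $\mathbb L$, preserving orientation, and continue across edges. The continuation closes up around each vertex, and $Q$ is simply connected. We thus obtain a continuous, locally injective, piecewise affine map $\Phi$ on $Q$.

In each triangle the nearest centroid is a vertex, since the triangles are acute. On a triangle with vertex $a$, therefore,
$$\operatorname{dist}(D\Phi,SO(2))+|l_A-l_{\mathbb L}\circ\Phi|\le C\sqrt{e_a}.$$

The rigidity theorem of Friesecke et al. (2002, Theorem 3.1) states that, for an $H^1$ map on a bounded Lipschitz domain, some rotation $R$ satisfies $\|D\Phi-R\|_2\le C\|\operatorname{dist}(D\Phi,SO(2))\|_2$. The constant is unchanged by dilation of the domain. With Poincaré's inequality, this gives a vector $b$ such that
$$\frac1{|Q|}\int_Q\|\Phi(x)-Rx-b\|^2dx\le CE_Q.\tag{C.1}$$
Since $l_{\mathbb L}$ is Lipschitz, we may take $\mathbb L_Q=R^{-1}(\mathbb L-b)$. □

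#### C.2 The total excess loss vanishes

For $u\ge1$, let $\mathcal G_u$ consist of the functions $l_A$ with $A$ regular, $|A|=K$ and $\mathsf E(A)\le u$. For $1/n\le\epsilon\le1$, discretizing the centroids bounds its uniform entropy by $CK\log n$.

There is a better bound in $L^2(F)$. Put $m=\lceil\sqrt u/\epsilon\rceil$, and suppose $m\le\sqrt K$. Cut $\mathbb T$ into $m^2$ equal rhombi. Since $\sum_QE_Q\le Cu$, Lemma C.2 approximates $l_A$ within $C\epsilon$ in $L^2(F)$, using one lattice on each rhombus. Each lattice has three parameters, which need only polynomial precision in $n$. Combining the two bounds, the $L^2(F)$ entropy of $\mathcal G_u$ at scale $\epsilon$ is at most
$$H(\epsilon)=C\min(u\epsilon^{-2},K)\log n.$$

Replace $\mathcal G_u$ by a uniform $1/n$-net, and chain in $L^2(F)$ over the $O(\log n)$ dyadic scales between $1/n$ and $1$. For admissible weights, Bernstein's inequality bounds the expected contribution of scale $\epsilon$ by $C\{\epsilon\sqrt{H(\epsilon)/n}+H(\epsilon)(\log n)/n\}$. With $b_n=K(\log n)^{3/2}/\sqrt n\to0$, we obtain
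$$K\,E\sup_{g\in\mathcal G_u}|(F_w-F)g|\le C(b_n\sqrt u+b_n^2).$$

If $l_{A^w}\in\mathcal G_u$, comparison with $\mathbb L$ gives $\mathsf E(A^w)\le2K\sup_{\mathcal G_u}|(F_w-F)g|$. Taking $u=2^k$ and summing Markov's inequality over $k\ge1$ shows that $P\{\mathsf E(A^w)>1\}=O(b_n)+o(1)$. Taking $u=1$ then shows that $\mathsf E(A^w)\to0$ in probability.

#### C.3 Vanishing excess loss forces a honeycomb

Take any sequence of regular $K$-point sets with $\mathsf E(A)\to0$. The map $\Phi$ is then defined on the whole plane. Let $\omega_1,\omega_2$ generate $\sqrt K\,\mathbb L$, with $\omega_2$ the rotation of $\omega_1$ by $\pi/3$. Since the continuation is determined by its first triangle, $\Phi(x+\omega_i)=\tau_i\Phi(x)$ for an orientation-preserving symmetry $\tau_i$ of $\mathbb L$.

Apply (C.1) to the rhombus spanned by $2\omega_1$ and $2\omega_2$. On a fundamental domain, $\tau_i(Rx+b)-(Rx+b)-R\omega_i$ then tends to zero in mean square. Hence $\tau_i$ is eventually a translation by some $\omega_i'\in\mathbb L$, with $\|\omega_i'-R\omega_i\|\to0$. The difference between $\omega_2'$ and the rotation of $\omega_1'$ by $\pi/3$ is a lattice vector of vanishing length, so it is eventually zero.

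The map $\Phi$ induces a covering of $\mathbb R^2/(\mathbb Z\omega_1'+\mathbb Z\omega_2')$ by $\mathbb T$. This covering is an isomorphism on fundamental groups, so it is a homeomorphism. Both tori therefore contain $K$ vertices, and $\|\omega_1'\|=\|\omega_1\|$.

Identify $\mathbb L$ with the Eisenstein integers, in which $2$ is prime. Since $K$ is a power of $4$, the vector $\omega_1'$ is $\omega_1$ times a unit. After composing $\Phi$ with a lattice rotation, we may assume $\omega_i'=\omega_i$. Then $\|R-\mathrm{Id}\|=o(K^{-1/2})$, and (C.1) gives $\Phi(x)-x-b\to0$ in $L^2(F)$.

Finally, $\Phi$ matches the points of $A$ with those of $\mathbb L$ on the torus. It carries each $V_a$ into an $o(1)$-neighborhood of the hexagon around $\Phi(a)$. Hence $\mathcal D(\mathcal P(A),\mathcal P(\mathbb L-b))\to0$. Together with Section C.2, this proves part (a). □
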